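\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}

\title{\bf An Elementary Proof of Asymptotic Normality for $L_2$ Calibration with Binary Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$L_2$ calibration estimates the unknown parameters of a computer model by matching its mean output to a nonparametric fit of the physical data. For binary responses fitted by kernel logistic regression, Sung, Hung, Rittase, Zhu and Wu showed that the estimator is asymptotically linear and normal. Their regularity assumptions include a uniform random design, a consistent fit with kernel norm bounded in probability, a penalty parameter of order $o_p(n^{-1/2})$ and negligible emulation error. We prove the same theorem without the preservation theorems for Donsker classes on which their proof rests. The theorem is reduced to a single estimate. For continuous kernels this estimate follows from the Cauchy--Schwarz inequality and the score equation, and two of the original assumptions can be dropped. An alternative argument, also short and elementary, gives the estimate for every kernel that the original assumptions allow.
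\end{abstract}

\section{Introduction}

A physical system can be studied in the laboratory or through a computer model. The model usually has inputs that cannot be set or measured in the laboratory, and estimating them from the two sources of data is called \textit{calibration}. \citet{KO} gave a Bayesian formulation of this problem. \citet{TW} took as their target the parameter that minimizes the $L_2$ distance between the two response surfaces, and showed for continuous responses that a plug-in estimator is asymptotically normal at the rate $n^{-1/2}$. Motivated by cell adhesion experiments, \citet{Sung} obtained the corresponding theorem for binary responses, and \citet{SH} treated counts.

This paper concerns the proof of the binary result, Theorem 3.1 of \citet{Sung}. The only proof known to us is the original one, which follows \citet{TW}. It differentiates the penalized likelihood along the gradient of the computer model at the \textit{estimated} parameter. That direction is random, and two empirical processes have to be controlled. The first requires the theorems that Lipschitz images and products of suitable Donsker classes are Donsker \citep[Theorem 2.10.6 and Example 2.10.8]{VW}, followed by asymptotic equicontinuity and a truncation of the estimator. The second requires weak convergence to a Gaussian process with continuous paths. For continuous responses and Mat\'ern kernels, \citet[Lemma D.1]{LZT} recently derived the expansion through linear functionals of kernel ridge regression, building on \citet{TZ}. That theory uses the linearity of the fit in the responses, which kernel logistic regression lacks.

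Two observations simplify the proof. First, the gradient can be frozen at the \textit{true} parameter before any empirical average is taken. The second empirical process and the product of classes then disappear, and one estimate remains. Second, for a bounded kernel the score equation itself shows that the squared error of the fit is $o_p(n^{-1/2})$. The link function may therefore be replaced by its tangent, after which second moments suffice. This covers every continuous kernel, including the Mat\'ern kernels used by \citet{Sung}. Their assumptions also admit unbounded kernels, so we give an alternative proof of the remaining estimate that needs no bound on the kernel. The two proofs of the estimate do not depend on each other. The deepest results that either route quotes are the finite-dimensional central limit theorem and the spectral theorem for compact operators.

Section~\ref{sec:model} describes the two experiments and the estimator. Section~\ref{sec:main} states the theorem, outlines the proof and credits its ingredients. Section~\ref{sec:summary} concludes. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}, and the assumptions are listed in Supplemental Material~\ref{sec:assume}.

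\section{Calibration with Binary Responses}\label{sec:model}

\subsection{Physical Experiment}

The control variable $x$ ranges over a compact convex region $\Omega\subset\R^d$. The data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$, where $X$ is uniform on $\Omega$, $Y\in\{0,1\}$, and
\[
\Pr(Y=1\mid X=x)=\eta(x)=g(\xi(x)),\qquad g(t)=1/(1+\exp\{-t\}).
\]
Put $e(x,y)=y-\eta(x)$. Let $P$ be the law of $(X,Y)$, let $P_n$ be the empirical measure, and let $\G_n=\sqrt n\,(P_n-P)$. We write $Pf=\int f\,dP$; if $f$ depends on the data, the data are held fixed in this integral. The norm $\|f\|_2=(Pf^2)^{1/2}$ is a constant multiple of the $L_2(\Omega)$ norm.

Let $H=\mathcal N_\Phi(\Omega)$ be the reproducing kernel Hilbert space of a kernel $\Phi$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. With $\kappa(x)=\Phi(x,x)^{1/2}$, every $f\in H$ satisfies $|f|\le\|f\|\kappa$. Kernel logistic regression estimates $\eta$ by $\hat\eta_n=g(\hat\xi_n)$, where\footnote{The penalty is printed with a plus sign in \citet{Sung}. It has to be subtracted for a maximizer to exist.}
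\[
\hat\xi_n=\arg\max_{f\in H}\Big\{P_n\big[y\log g(f)+(1-y)\log(1-g(f))\big]-\lambda_n\|f\|^2\Big\}.
\]
Differentiating along the line $\hat\xi_n+tf$ at $t=0$ gives the \textit{score equation}
\begin{equation}\label{eq:score}
P_n[(y-\hat\eta_n)f]=2\lambda_n\langle\hat\xi_n,f\rangle\qquad\text{for all }f\in H.
\end{equation}
This identity holds for every sample, so $f$ may depend on the data.

\subsection{Computer Simulation}

The computer model has a further input $\theta$ in a compact set $\Theta\subset\R^q$, and returns $1$ with probability $p(x,\theta)$. An emulator $\hat p_N$ of $p$ is built from $N>n$ runs. The true calibration parameter and its estimator are
\[
\theta^*=\arg\min_{\theta\in\Theta}\|\eta-p(\cdot,\theta)\|_2,\qquad
\hat\theta_n=\arg\min_{\theta\in\Theta}\|\hat\eta_n-\hat p_N(\cdot,\theta)\|_2 .
\]

\section{A New Proof of Asymptotic Normality}\label{sec:main}

We use the assumptions of \citet{Sung}, with their labels. Besides the sampling model, Assumptions A1--A4 ask that $\theta^*$ be a unique, interior and nondegenerate minimizer, near which $p$ is twice continuously differentiable in $\theta$ with first derivatives bounded in $H$. Assumptions B1--B4 ask that $\xi\in H$, that the balls of $H$ be Donsker, that $\hat\eta_n$ be consistent, that $\|\hat\xi_n\|=O_p(1)$ and that $\lambda_n=o_p(n^{-1/2})$. Assumptions C1 and C2 make the emulation error negligible.

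\begin{theorem}[\citealp{Sung}]\label{thm:main}
Let the assumptions of Supplemental Material~\ref{sec:assume} hold, and put
\[
h=\frac{\partial p}{\partial\theta}(\cdot,\theta^*),\qquad
V=\E\left[\frac{\partial^2}{\partial\theta\,\partial\theta^T}\big(\eta(X)-p(X,\theta^*)\big)^2\right],\qquad
W=P[\eta(1-\eta)hh^T].
\]
Then
\begin{itemize}
\item[(i)] $\displaystyle \hat\theta_n-\theta^*=2V^{-1}\,\frac1n\sum_{i=1}^n\big(y_i-\eta(x_i)\big)h(x_i)+o_p(n^{-1/2})$;
\item[(ii)] $\sqrt n\,(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,4V^{-1}WV^{-1})$.
\end{itemize}
\end{theorem}

The original statement describes $W$ as positive definite. This has to be read as a proviso, as it is in \citet{TW}, because it does not follow from the assumptions. For example, take $\eta\equiv1/2$, $\Phi\equiv1$, $\lambda_n=1/n$ and $\hat p_N=p=(3+\theta^2)/4$ on $\Theta=[-1,1]$. Then $\theta^*=0$, $V=1/4$ and $W=0$. Since $0<\eta<1$, the matrix $W$ is positive definite exactly when the components of $h$ are linearly independent in $L_2(\Omega)$. Our proof gives (i) and (ii) with or without this proviso.

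The proof runs as follows. A Taylor expansion in $\theta$ shows that $\hat\theta_n-\theta^*$ is, to first order, $2V^{-1}P[(\hat\eta_n-\eta)h]$. For the fixed function $h$ we have the identity
\begin{equation}\label{eq:identity}
P[(\hat\eta_n-\eta)h]=P_n[eh]-P_n[(y-\hat\eta_n)h]-n^{-1/2}\,\G_n[(\hat\eta_n-\eta)h].
\end{equation}
The first term on the right is the average in (i), and the second is negligible by \eqref{eq:score}. Appendix~\ref{app:A} shows that the third is negligible, and Appendix~\ref{app:B} carries out the expansion.

The ingredients have earlier sources. The consistency argument and the pairing of two first-order conditions are those of \citet{TW} and \citet{Sung}. Working along a fixed direction is standard in semiparametric theory \citep{MG}, and \citet{LZT} make a reduction of this kind for continuous responses. Using the estimation error as a test function is a form of the basic inequality \citep{Geer}, and linearization of penalized likelihoods is developed, for example, by \citet{SC}. Lemma~\ref{lem:CS} is the usual tightness argument in Hilbert space \citep[Section 1.8]{VW}; see also \citet{Marcus}. Its application to squares corresponds to the Hilbert--Schmidt bound for empirical covariance operators \citep{RBD}. For general kernels we merge symmetrization and contraction \citep{LT} into one inequality, proved one observation at a time in the manner of \citet{MZ}. We localize it with a quadratic offset \citep{LRS}, which leads to an eigenvalue bound of the type found by \citet{Mendelson}. Our contribution is to arrange these devices into a short and complete proof.

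\section{Summary and Concluding Remarks}\label{sec:summary}

Under the assumptions of \citet{Sung}, the asymptotic normality of $L_2$ calibration with binary responses follows from a Taylor expansion, the score equation and one estimate in a fixed direction. For a bounded kernel that estimate is a second-moment calculation, and no supremum over a class of functions appears. If in addition $H$ is separable, as it is for every continuous kernel, the Donsker condition and the consistency assumption B2 can both be omitted (Remark~\ref{rem:drop}). For a general separable $H$, the Donsker condition serves only to show that $\int_\Omega\Phi(x,x)\,dx$ is finite.

The norm bound B3 and the emulator rates C1 and C2 remain hypotheses, as in the original theorem, and we have not discussed how to verify them for particular tuning rules or emulators. Semiparametric efficiency is a separate result of \citet{Sung} and is not treated here.

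\appendix

\section{An Asymptotic Result for Kernel Logistic Regression}\label{app:A}

We first choose coordinates. Every orthonormal basis $(\phi_k)$ of $H$ satisfies $\sum_k\phi_k^2=\kappa^2$. If $P\kappa^2<\infty$, the quadratic form $f\mapsto Pf^2$ on $H$ therefore has finite trace, and the spectral theorem provides a basis that diagonalizes it. Put $\mu_k=P\phi_k^2$. The $\phi_k$ with $\mu_k=0$ vanish outside one null set, which almost surely contains no $x_i$. We discard those functions and that set. For $f\in H$ and $f_k=\langle f,\phi_k\rangle$ we then have
\begin{equation}\label{eq:coord}
f=\sum_k f_k\phi_k,\qquad Pf^2=\sum_k\mu_kf_k^2,\qquad \sum_kf_k^2\le\|f\|^2,\qquad \sum_k\mu_k=P\kappa^2 .
\end{equation}

\begin{lemma}\label{lem:CS}
Assume A1. Let $u_1,u_2,\dots$ be fixed functions of $(x,y)$ with $\sum_kPu_k^2<\infty$. Let $a_{nk}$ be random variables, possibly dependent on the data, with $\sum_ka_{nk}^2=O_p(1)$ and $a_{nk}=o_p(1)$ for each $k$. Then $\G_n\big[\sum_ka_{nk}u_k\big]=o_p(1)$.
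\end{lemma}

\begin{proof}
The series converges in $L_2(P)$ and almost surely at the data points, so $\G_n$ can be applied term by term. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Big|\sum_ka_{nk}\G_nu_k\Big|\le\sum_{k\le K}|a_{nk}\G_nu_k|+\Big(\sum_ka_{nk}^2\Big)^{1/2}\Big(\sum_{k>K}(\G_nu_k)^2\Big)^{1/2}.
\end{equation}
Since $\E(\G_nu_k)^2\le Pu_k^2$, the first sum on the right is $o_p(1)$ for fixed $K$, and the last has expectation at most $\sum_{k>K}Pu_k^2$ for every $n$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proposition}\label{prop:key}
Under A1 and B1--B4, every bounded measurable $h:\Omega\to\R$ satisfies
\[
\G_n[(\hat\eta_n-\eta)h]=o_p(1).
\]
\end{proposition}

In both proofs we rescale so that $|h|\le1$, and we write $\Delta=\hat\xi_n-\xi$. By B3, $\|\Delta\|=O_p(1)$. For fixed $L>0$ put $c_n=g'(L\max\{\|\xi\|,\|\hat\xi_n\|\})$, so that $1/c_n=O_p(1)$. Because $g'(t)$ decreases in $|t|$, the mean value theorem gives
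\begin{equation}\label{eq:mono}
c_n\Delta^2\le(\hat\eta_n-\eta)\Delta\quad\text{and}\quad c_n|\Delta|\le|\hat\eta_n-\eta|\qquad\text{on }\{\kappa\le L\}.
\end{equation}

\begin{proof}[Proof for a bounded kernel]
Take $L\ge\sup\kappa$. By \eqref{eq:mono} and B2, $P\Delta^2=o_p(1)$. By \eqref{eq:coord}, each coordinate $\Delta_k$ is then $o_p(1)$. For a fixed bounded function $b(x,y)$, apply Lemma~\ref{lem:CS} to $b\Delta=\sum_k\Delta_k\,b\phi_k$. Apply it also to $\Delta^2=\sum_{k,l}\Delta_k\Delta_l\,\phi_k\phi_l$, noting that $\sum_{k,l}\Delta_k^2\Delta_l^2\le\|\Delta\|^4$ and $\sum_{k,l}P[\phi_k^2\phi_l^2]\le L^4$. We obtain
\begin{equation}\label{eq:two}
\G_n[b\Delta]=o_p(1),\qquad \G_n[\Delta^2]=o_p(1).
\end{equation}
Now take $f=\Delta$ in the score equation \eqref{eq:score}. Since $P[e\Delta]=0$, it follows from \eqref{eq:mono}, \eqref{eq:two}, B3 and B4 that
\begin{equation}\label{eq:energy}
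c_nP_n\Delta^2\le P_n[(\hat\eta_n-\eta)\Delta]=n^{-1/2}\,\G_n[e\Delta]-2\lambda_n\langle\hat\xi_n,\Delta\rangle=o_p(n^{-1/2}).
\end{equation}
Thus $P_n\Delta^2$ is $o_p(n^{-1/2})$, and by \eqref{eq:two} so is $P\Delta^2$. Finally, $|g''|\le1$ gives $|\hat\eta_n-\eta-g'(\xi)\Delta|\le\Delta^2$, and hence
\[
\big|\G_n[(\hat\eta_n-\eta)h]\big|\le\big|\G_n[g'(\xi)h\Delta]\big|+\sqrt n\,\big(P_n\Delta^2+P\Delta^2\big)=o_p(1).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:drop}
This proof does not use the Donsker condition. Even without B2, inequality \eqref{eq:CS} with $K=0$ gives \eqref{eq:two} with $O_p(1)$ in place of $o_p(1)$. The computation \eqref{eq:energy} then yields $P\Delta^2=O_p(n^{-1/2})$, which implies B2 because $|\hat\eta_n-\eta|\le|\Delta|$. So for a bounded kernel with separable $H$, both assumptions can be omitted from Theorem~\ref{thm:main}.
\end{remark}

The next proof covers all kernels allowed by B1. It uses neither Lemma~\ref{lem:CS} nor the preceding proof.

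\begin{proof}[Proof for a general kernel]
\textit{Step 1: $P\kappa^2<\infty$ and $P\Delta^2=o_p(1)$.}
The first claim is the classical fact that a Gaussian limit in Hilbert space has finite trace. By B1, $T_n=\sup_{\|f\|\le1}|\G_nf|$ is finite and converges in distribution to a finite variable $T$. For any orthonormal $\phi_1,\dots,\phi_K$ in $H$, the vector $(\G_n\phi_k)_{k\le K}$ has length at most $T_n$ and converges in distribution to some $Z\sim\mathcal N(0,\Sigma)$. Hence
\[
0<\E\exp(-T^2/2)\le\E\exp(-|Z|^2/2)=\det(I+\Sigma)^{-1/2}\le(1+\operatorname{tr}\Sigma)^{-1/2},
\]
which bounds $\operatorname{tr}\Sigma=\sum_{k\le K}\operatorname{Var}\phi_k(X)$ independently of the family. Also $\sum_{k\le K}(P\phi_k)^2\le\sup_{\|f\|\le1}(Pf)^2$, and this constant is finite because $|Pf|\le T_1+\kappa(x_1)$ when $\|f\|\le1$. Summing over a basis gives $P\kappa^2<\infty$, so the coordinates \eqref{eq:coord} are available. By \eqref{eq:mono},
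\[
P\Delta^2\le c_n^{-2}\|\hat\eta_n-\eta\|_2^2+\|\Delta\|^2P[\kappa^2 1\{\kappa>L\}].
\]
Letting $n\to\infty$ and then $L\to\infty$ proves the second claim.

\smallskip
\textit{Step 2: one observation.}
For $f\in H$ put $\psi_f=\{g(\xi+f)-\eta\}h$. Then $|\psi_u-\psi_v|\le|u-v|$ for $u,v\in H$, and we must show that $\G_n\psi_\Delta=o_p(1)$. Let $\sigma,\sigma_1,\sigma_2,\dots$ be fair signs, independent of each other and of everything else. For any finite $F\subset H$ and any $A:F\to\R$,
\begin{equation}\label{eq:swap}
\E\max_{f\in F}\{A(f)+\psi_f(X)-P\psi_f\}\le\E\max_{f\in F}\{A(f)+2\sigma f(X)\}.
\end{equation}
To see this, let $u$ be the first maximizer on the left in a fixed ordering of $F$. Let $v$ have the same law as $u$ and be independent of $X$. Then $\E A(u)=\E A(v)$ and $\E[P\psi_u]=\E\psi_v(X)$. With $s=\pm1$ the sign of $u(X)-v(X)$, the left side of \eqref{eq:swap} equals
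\[
\E\Big[\frac{A(u)+A(v)}2+\psi_u(X)-\psi_v(X)\Big]
\le\E\Big[\frac{A(u)+2s\,u(X)}2+\frac{A(v)-2s\,v(X)}2\Big].
\]
Bound each of the last two numerators by its maximum over $F$. The two maxima carry opposite signs, so their average is the average over $\sigma$. This proves \eqref{eq:swap}.

\smallskip
\textit{Step 3: completing the square.}
For $t,\varepsilon>0$ put $Q(f)=tPf^2+\varepsilon\|f\|^2$. Apply \eqref{eq:swap} to $x_1,\dots,x_n$ in turn, each time conditioning on the other variables and taking for $A(f)$ the other $n-1$ summands minus $\sqrt n\,Q(f)$. After division by $\sqrt n$,
\[
\E\max_{f\in F}\{\G_n\psi_f-Q(f)\}\le\E\max_{f\in F}\Big\{\frac2{\sqrt n}\sum_{i=1}^n\sigma_if(x_i)-Q(f)\Big\}.
\]
Let $S_k=n^{-1/2}\sum_i\sigma_i\phi_k(x_i)$, so that $\E S_k^2=\mu_k$. By \eqref{eq:coord}, the expression in the last braces is at most
\[
\sum_k\big\{2f_kS_k-(t\mu_k+\varepsilon)f_k^2\big\}\le\sum_k\frac{S_k^2}{t\mu_k+\varepsilon}.
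\]
The map $f\mapsto\G_n\psi_f-Q(f)$ is continuous on $H$ and vanishes at $0$. Let $R_n\ge0$ be its supremum. Letting $F$ increase from $\{0\}$ to a countable dense subset of $H$, we get by monotone convergence
\[
\E R_n\le\sum_k\frac{\mu_k}{t\mu_k+\varepsilon},\qquad\text{while}\qquad
\G_n\psi_\Delta\le\varepsilon\|\Delta\|^2+R_n+tP\Delta^2 .
\]
The series does not depend on $n$, and it tends to $0$ as $t\to\infty$ because $\sum_k\mu_k<\infty$. Choose $\varepsilon$ small, then $t$ large, then $n$ large. This makes the three terms bounding $\G_n\psi_\Delta$ small in probability, by B3, Markov's inequality and Step 1 respectively. Replacing $h$ by $-h$ bounds $-\G_n\psi_\Delta$ in the same way.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:B}

\begin{proof}
Write $p_\theta=p(\cdot,\theta)$, $\hat p_\theta=\hat p_N(\cdot,\theta)$ and $M(\theta)=\|\eta-p_\theta\|_2^2$, and let $\nabla$ denote the gradient in $\theta$. By the triangle inequality, B2 and C1,
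\[
\sup_{\theta\in\Theta}\big|\,\|\hat\eta_n-\hat p_\theta\|_2-M(\theta)^{1/2}\big|\le\|\hat\eta_n-\eta\|_2+\sup|\hat p_N-p|=o_p(1).
\]
Thus $M(\hat\theta_n)\to M(\theta^*)$ in probability. Since $M$ is continuous on the compact set $\Theta$ and has a unique minimizer, $\delta_n=\hat\theta_n-\theta^*$ is $o_p(1)$.

By A4 there are $r,C>0$ such that the second $\theta$-derivatives of $p$ are bounded by $C$ for $x\in\Omega$ and $|\theta-\theta^*|\le2r$. As $0\le p\le1$, Taylor's formula with a step of length $r$ gives $|\partial p/\partial\theta_j|\le1/r+Cr/2$ for $|\theta-\theta^*|\le r$. In particular $h$ is bounded. These bounds, together with C1 and C2, justify differentiation under the integral near $\theta^*$. We get $\nabla M(\theta)=2P[(p_\theta-\eta)\nabla p_\theta]$, $\nabla M(\theta^*)=0$ and $\nabla^2M(\theta^*)=V$.

With probability tending to one, $\hat\theta_n$ is an interior minimizer with $|\delta_n|<r$, and
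\[
P[(\hat p_{\hat\theta_n}-\hat\eta_n)\nabla\hat p_{\hat\theta_n}]=0 .
\]
By C1, C2 and $N>n$, replacing $\hat p$ by $p$ changes the left side by $o_p(n^{-1/2})$. Therefore
\[
\nabla M(\hat\theta_n)=2P[(\hat\eta_n-\eta)\nabla p_{\hat\theta_n}]+o_p(n^{-1/2}).
\]
The left side is $V\delta_n+o_p(|\delta_n|)$. Replacing $\nabla p_{\hat\theta_n}$ by $h$ on the right costs at most a constant times $|\delta_n|\,\|\hat\eta_n-\eta\|_2=o_p(|\delta_n|)$. Now use \eqref{eq:identity}. The components of $h$ lie in $H$ by A4, so the second term there is $o_p(n^{-1/2})$ by \eqref{eq:score}, B3 and B4. The third is $o_p(n^{-1/2})$ by Proposition~\ref{prop:key}. Hence
\begin{equation}\label{eq:final}
V\delta_n+o_p(|\delta_n|)=2P_n[eh]+o_p(n^{-1/2}).
\end{equation}
The vector $eh$ is bounded, with mean zero and covariance $W$, so $\sqrt n\,P_n[eh]\xrightarrow{d}\mathcal N(0,W)$. Since $V$ is invertible, \eqref{eq:final} gives $\delta_n=O_p(n^{-1/2})$. Substituting this into \eqref{eq:final} proves (i), and (ii) follows.
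\end{proof}

\bigskip
\begin{center}
{\Large\bf Supplemental Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Assumptions}\label{sec:assume}

The first group concerns the model, the second the fit to the physical data, and the third the emulator.

\begin{enumerate}[label=A\arabic*:]
\item The pairs $(x_i,y_i)$ are independent and identically distributed, with the law described in Section~\ref{sec:model}.
\item The function $\theta\mapsto\|\eta-p(\cdot,\theta)\|_2$ has exactly one minimizer $\theta^*$, which lies in the interior of $\Theta$.
\item The matrix $V$ is nonsingular.
\item For some neighborhood $U\subset\Theta$ of $\theta^*$, the functions $\frac{\partial p}{\partial\theta_j}(\cdot,\theta)$ with $\theta\in U$ and $j\le q$ form a bounded subset of $H$, and all second $\theta$-derivatives of $p$ are continuous on $\Omega\times U$.
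\end{enumerate}
\begin{enumerate}[label=B\arabic*:]
\item The function $\xi$ belongs to $H$, and each ball $\mathcal B=\{f\in H:\|f\|\le\rho\}$ is Donsker. That is, $\mathcal B\subset L_2(P)$, and $\G_n$ converges in distribution, in the space of bounded functions on $\mathcal B$, to a tight Gaussian process.
\item $\|\hat\eta_n-\eta\|_2=o_p(1)$.
\item $\|\hat\xi_n\|=O_p(1)$.
\item $\lambda_n=o_p(n^{-1/2})$, where $\lambda_n>0$ may depend on the data.
\end{enumerate}
\begin{enumerate}[label=C\arabic*:]
\item $\sup_{\Omega\times\Theta}|\hat p_N-p|=o_p(N^{-1/2})$.
\item $\sup_{\Omega\times\Theta}|\partial\hat p_N/\partial\theta_j-\partial p/\partial\theta_j|=o_p(N^{-1/2})$ for each $j\le q$.
\end{enumerate}

Our A1 is weaker than the printed one, which also asks that the errors $y_i-\eta(x_i)$ be independent of the $x_i$. For binary responses that would force $\eta$ to be constant almost everywhere, because an error is positive with conditional probability $\eta(x_i)$.

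We make two conventions explicit. The functions $p(x,\cdot)$ and $\hat p_N(x,\cdot)$ are differentiable, as C2 presupposes. All functions and estimators are measurable and $H$ is separable; the latter is automatic for a continuous kernel.\footnote{For a jointly measurable kernel, separability costs nothing under B1. Step 1 in Appendix~\ref{app:A} bounds $\sum_kP\phi_k^2$ over all orthonormal families, so the subspace $H_0$ of $P$-null functions has a separable orthogonal complement. The kernel $\Phi_0$ of $H_0$ vanishes almost surely at $(x_i,x_j)$ for $i\ne j$. The supremum of $(\G_nf)^2$ over the unit ball of $H_0$ is thus $n^{-1}\sum_i\Phi_0(x_i,x_i)$. By B1 it tends to zero in probability, since the limit process vanishes on that ball. Hence $\Phi_0(x,x)=0$ almost everywhere, and the general proof of Proposition~\ref{prop:key} applies to the projections of $\xi$ and $\hat\xi_n$ on $H_0^\perp$.}

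\end{document}
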